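\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ipi}{\int_{-\pi}^{\pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\normalsize\bfseries A SHORT PROOF OF CONSISTENCY FOR SPECTRAL
ESTIMATION IN LONG RANGE DEPENDENT FUNCTIONAL TIME SERIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruiz--Medina's theorem on minimum contrast estimation of the long--memory
operator of a Gaussian functional sequence is revisited. Its first assertion,
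the convergence of the weighted integrated periodogram operator in
Hilbert--Schmidt norm, is derived from a Gaussian rotation, Bessel's inequality
and Fej\'er's theorem. The convergence is uniform in the parameter and holds
under weaker hypotheses. The second assertion, weak consistency, follows for
continuously parametrized models when the identifiability condition is
understood pointwise, and more generally whenever the limit contrast has a
unique minimizer. If the long--memory operators are only required to be
distinct, that assertion is shown to be false, and a recentred estimator is
proved consistent instead.
\end{abstract}

\section{Introduction}

A stationary sequence with Long Range Dependence (LRD) typically has a spectral
density with a pole at zero frequency, and estimating the order of this pole is
a basic problem (see \cite{Beran}). For functional data the spectral density is
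an operator \cite{PT}, and the strength of the memory may vary with the
direction in the state space \cite{LRS}. Ruiz--Medina \cite{RM} describes this
situation by a long--memory operator $\cA_\theta$. She estimates $\theta$ with
an operator version of the contrast that goes back to Ibragimov \cite{Ibr}, and
that was developed for scalar LRD processes in \cite{ALS}. The method is carried
over to manifolds in \cite{OR}.

The main result of \cite{RM} is its Theorem 2. It asserts, for Gaussian
sequences, that the empirical contrast operator converges in mean in the
Hilbert--Schmidt norm, and that the associated estimator is weakly consistent.
The proof there expands fourth--order moments, rewrites them as fourfold
integrals against multidimensional kernels of Fej\'er type, and analyzes the
integrands near the origin. It uses a weight $|\omega|^\beta$ with $\beta>1$ to
offset the pole, as well as the square integrability of the spectral density
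operator. Stochastic equicontinuity and a subsequence argument complete it.

Another route to such limits is that of Hannan \cite{Hannan}, who approximates
a continuous weight by trigonometric polynomials and applies the ergodic theorem
at each lag. Durand and Roueff \cite[Theorems 4.2 and 4.3]{DR} obtain results of
this type for ergodic Hilbert--valued processes, with separate arguments for the
finite and infinite dimensional cases.

The proof given here needs no moment expansion, multidimensional kernel,
approximation of the weight, or ergodic theory. A rotation turns the centred
integrated periodogram into a bilinear form in two independent samples, and
Bessel's inequality bounds this form for every bounded measurable weight, in any
dimension. The pole plays no role. The parameter enters the contrast only
through two bounded operators that do not depend on the frequency, so three
applications of the bound cover all parameter values at once. The individual
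tools are classical. The rotation is the usual decoupling device for Gaussian
quadratic forms (see \cite{Kw}, \cite{dlPG}), and the last step is the standard
argument for $M$--estimators \cite[Theorem 5.7]{vdV}. The splitting of the
logarithmic weight and the use of Jensen's inequality already appear in
\cite{RM}.

The first assertion of \cite[Theorem 2]{RM} is proved below in full. The
consistency assertion needs two qualifications.
\begin{itemize}
\item The long--memory symbol $\alpha(\lambda,\theta)$ must be continuous in
$\theta$. This is used in the equicontinuity step of \cite{RM} without being
listed, and it cannot be omitted.
\item Identifiability is written in \cite{RM} as
$\alpha(\cdot,\theta_1)\neq\alpha(\cdot,\theta_2)$ for $\theta_1\neq\theta_2$.
If the inequality is meant at every point, the assertion is true and we prove
it. If it has the more usual meaning that the two functions are distinct, the
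assertion is false. For that case we give a counterexample, and we prove
consistency after a recentring of the contrast.
\end{itemize}

Section \ref{prel} fixes the notation, and Section \ref{model} describes the
model. The bound for the integrated periodogram is Theorem \ref{th1} in Section
\ref{per}. The main result, Theorem \ref{th2}, is proved in Section \ref{est},
which ends with the counterexample. Section \ref{final} compares the hypotheses
with those of \cite{RM}.

\section{Preliminaries}\label{prel}

Let $H$ be a real separable Hilbert space and $\tH$ its complexification, with
inner product linear in the first argument. Fix an orthonormal basis
$\{\psi_k\}$ of $\tH$. We write $\|\cdot\|$ for the vector and operator norms,
and $\|\cdot\|_{\cS}$ for the norm of the space $\cS(\tH)$ of Hilbert--Schmidt
operators. Recall that $\|AB\|_{\cS}\le\|A\|_{\cS}\|B\|$. With
$(x\otimes y)h=\langle h,y\rangle x$, we have
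\[
(x\otimes y)G=x\otimes G^{*}y,\qquad
\langle x\otimes y,x'\otimes y'\rangle_{\cS}
=\langle x,x'\rangle\langle y',y\rangle .
\]

\medskip
\noindent\textbf{Assumption I}. The sequence $\{X_t,\ t\in\mathbb{Z}\}$ is
$H$--valued, stationary, zero--mean and Gaussian. It has a spectral density
operator, that is, a measurable family of non--negative bounded operators
$\cF_\omega$ such that, in the weak sense,
\[
\cR_t:=\E[X_t\otimes X_0]=\ipi e^{it\omega}\cF_\omega\,d\omega,
\qquad t\in\mathbb{Z}.
\]

Put $r_t=\E\langle X_t,X_0\rangle=\tr\cR_t$. Tonelli's theorem gives
\begin{equation}\label{L1}
\ipi\|\cF_\omega\|_{\cS}\,d\omega\le\ipi\tr\cF_\omega\,d\omega
=r_0=\E\|X_0\|^2<\infty .
\end{equation}
Hence $r_t=\ipi e^{it\omega}\tr\cF_\omega\,d\omega\to0$ as $|t|\to\infty$, by
the Riemann--Lebesgue lemma, and so
\begin{equation}\label{rho}
\rho_T:=\frac1T\sum_{|t|<T}|r_t|\to0,\qquad T\to\infty .
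\end{equation}

The functional discrete Fourier transform of $x=(x_1,\dots,x_T)\in H^T$ is
\[
\widetilde{x}_\omega=\frac1{\sqrt{2\pi T}}\sum_{t=1}^Te^{-i\omega t}x_t,
\qquad\mbox{with}\quad
\ipi\|\widetilde{x}_\omega\|^2d\omega=\frac1T\sum_{t=1}^T\|x_t\|^2 .
\]
The periodogram operator of the sample $X=(X_1,\dots,X_T)$ is
$p^{(T)}_\omega=\widetilde{X}_\omega\otimes\widetilde{X}_\omega$. Extend
$\cF_\omega$ periodically. By Assumption I,
\begin{equation}\label{fejer}
\cF^{(T)}_\omega:=\E\,p^{(T)}_\omega
=\frac1{2\pi T}\sum_{t,s=1}^Te^{-i\omega(t-s)}\cR_{t-s}
=\ipi K_T(u)\,\cF_{\omega-u}\,du ,
\end{equation}
where $K_T(u)=(2\pi T)^{-1}|\sum_{t=1}^Te^{itu}|^2$ is the Fej\'er kernel. It is
a probability density on $[-\pi,\pi]$ whose mass concentrates at zero as
$T\to\infty$.

\section{Spectral model for LRD functional time series}\label{model}

Let $\{E_\lambda,\ \lambda\in\Lambda\subseteq\mathbb{R}\}$ be a spectral family
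of projections on $\tH$. A bounded Borel function $f$ is called the symbol of
the operator $\int_\Lambda f\,dE_\lambda$. The $k$th diagonal entry of this
operator is $\int_\Lambda f\,d\mu_k$, where $\mu_k$ is the probability measure
$d\langle E_\lambda\psi_k,\psi_k\rangle$. Let $\Theta\subset\mathbb{R}^p$ be
compact, and let $\theta_0\in\Theta$ be the true parameter value.

\medskip
\noindent\textbf{Assumption II}. For $\omega\ne0$, the operator $\cF_\omega$ has
symbol
\begin{equation}\label{symbol}
c(\lambda)\,M_\omega(\lambda)\,|\omega|^{-\alpha(\lambda,\theta_0)} .
\end{equation}
Here $c$ is Borel, positive and bounded. The function $M_\omega(\lambda)$ is
jointly Borel and lies between two positive constants. For each
$\theta\in\Theta$, the function $\alpha(\cdot,\theta)$ is Borel with values in
$(0,1)$.

\medskip
\noindent\textbf{Assumption III}. For each $\lambda$, the function
$\alpha(\lambda,\cdot)$ is continuous on $\Theta$.

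\medskip
Let $\mathcal{M}_\omega$ and the long--memory operator $\cA_\theta$ have symbols
$M_\omega$ and $\alpha(\cdot,\theta)$. The pointwise and the operator forms of
identifiability are
\begin{align}
\alpha(\lambda,\theta)&\neq\alpha(\lambda,\theta_0)
&&\mbox{for all $\lambda\in\Lambda$ and all $\theta\neq\theta_0$},
\tag{P}\label{P}\\
\cA_\theta&\neq\cA_{\theta_0}
&&\mbox{for all $\theta\neq\theta_0$}.\tag{O}\label{O}
\end{align}

\begin{remark}\label{dim}
The setting of \cite[Theorem 2]{RM} is contained in the case $c\equiv1$. The
exact form \eqref{symbol} is among the conditions of that theorem, through the
factorization $\cF_{\omega,\theta}=\sigma^2_\theta\Upsilon_{\omega,\theta}$.
When $c\equiv1$, we have $\cF_\omega\ge\pi^{-1}(\inf M)I$, so \eqref{L1} forces
$\dim H<\infty$. The factor $c$ is included so that infinite dimensional models
are covered too. For instance, take $\Lambda=\mathbb{N}$, rank one spectral
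projections, $\sum_k c(k)<\infty$ and $\sup\alpha<1$. The estimators do not
involve $c$.
\end{remark}

\section{The convergence in $\cS(\tH)$ norm of the weighted integrated
periodogram operator}\label{per}

For a measurable family $G=\{G_\omega\}$ of self--adjoint operators with
$\|G\|_\infty=\sup_\omega\|G_\omega\|<\infty$, put
\[
\Delta_T(G)=\ipi\big[p^{(T)}_\omega-\cF_\omega\big]G_\omega\,d\omega .
\]

\begin{theorem}\label{th1}
Under Assumption I, $\E\|\Delta_T(G)\|_{\cS}\le\|G\|_\infty\,\delta_T$, where
\[
\delta_T=\ipi\|\cF^{(T)}_\omega-\cF_\omega\|_{\cS}\,d\omega
+\sqrt{2r_0\rho_T}\ \to\ 0,\qquad T\to\infty .
\]
\end{theorem}

\begin{proof}
We may take $\|G\|_\infty=1$. For the bias, \eqref{fejer} gives
\[
\|\E\Delta_T(G)\|_{\cS}\le\ipi\|\cF^{(T)}_\omega-\cF_\omega\|_{\cS}\,d\omega
\le\ipi K_T(u)\Big[\ipi\|\cF_{\omega-u}-\cF_\omega\|_{\cS}\,d\omega\Big]du .
\]
By \eqref{L1} the bracket is at most $2r_0$. It tends to zero with $u$, because
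translation is continuous in $L^1([-\pi,\pi];\cS(\tH))$. So the right--hand side
tends to zero. (This is Fej\'er's theorem in $L^1$; cf.\
\cite[Chapter I]{Katz}.) Together with \eqref{rho}, this shows that
$\delta_T\to0$.

For the variance, consider the real--bilinear map
\[
B(x,y)=\ipi\widetilde{x}_\omega\otimes G_\omega\widetilde{y}_\omega\,d\omega,
\qquad x,y\in H^T .
\]
Then $\Delta_T(G)$ differs from $B(X,X)$ by a non--random operator. Let $X'$ be
an independent copy of $X$. Since $X$ is centred Gaussian, $Y=(X+X')/\sqrt2$ and
$Z=(X-X')/\sqrt2$ are again independent copies of $X$. Moreover
$B(X,X)-B(X',X')=B(Y,Z)+B(Z,Y)$, and the last two terms have the same law. Thus
\begin{equation}\label{dec}
\E\|\Delta_T(G)-\E\Delta_T(G)\|_{\cS}^2
=\tfrac12\E\|B(X,X)-B(X',X')\|_{\cS}^2\le2\,\E\|B(Y,Z)\|_{\cS}^2 .
\end{equation}
Expanding $\widetilde{Y}_\omega$, we get
\[
B(Y,Z)=\frac1{\sqrt T}\sum_{t=1}^TY_t\otimes V_t,\qquad
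V_t=\frac1{\sqrt{2\pi}}\ipi e^{i\omega t}G_\omega\widetilde{Z}_\omega\,d\omega .
\]
The $V_t$ are Fourier coefficients of $G_\omega\widetilde{Z}_\omega$, so
Bessel's inequality gives
$\sum_t\E\|V_t\|^2\le\E\ipi\|\widetilde{Z}_\omega\|^2d\omega=r_0$. They are also
independent of $Y$. Therefore
\begin{align*}
\E\|B(Y,Z)\|_{\cS}^2
&=\frac1T\sum_{t,s=1}^Tr_{t-s}\,\E\langle V_s,V_t\rangle\\
&\le\frac1T\sum_{t,s=1}^T|r_{t-s}|\,\frac{\E\|V_t\|^2+\E\|V_s\|^2}2
\le r_0\rho_T .
\end{align*}
By \eqref{dec}, $\E\|\Delta_T(G)-\E\Delta_T(G)\|_{\cS}\le\sqrt{2r_0\rho_T}$.
Adding the bias completes the proof.
\end{proof}

\section{Minimum contrast estimation in the spectral domain}\label{est}

We recall the construction of \cite{RM}. Fix $\beta>0$ and a Borel function
$\widetilde{W}$ on $\Lambda$ lying between two positive constants. The weighting
operator $\cW_\omega$ has symbol $\widetilde{W}(\lambda)|\omega|^\beta$. The
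operators $\sigma^2_\theta$ and $\Upsilon_{\omega,\theta}$, $\omega\ne0$, have
symbols
\[
\Sigma^2_\theta(\lambda)=\widetilde{W}(\lambda)\ipi
M_\omega(\lambda)|\omega|^{\beta-\alpha(\lambda,\theta)}d\omega,\qquad
\Upsilon(\omega,\lambda,\theta)
=\frac{M_\omega(\lambda)|\omega|^{-\alpha(\lambda,\theta)}}
{\Sigma^2_\theta(\lambda)} .
\]
The function $a\mapsto\ipi|\omega|^{\beta-a}d\omega$ is positive and continuous
on $[0,1]$. Hence there is a constant $C$ such that
\begin{equation}\label{bounds}
\|\ln\sigma^2_\theta\|\le C,\qquad\|\cA_\theta\|\le1,\qquad\theta\in\Theta .
\end{equation}
The logarithmic weight
$\cW_{\omega,\theta}=\ln(\Upsilon_{\omega,\theta})\cW_\omega$ splits as
\begin{equation}\label{split}
\cW_{\omega,\theta}=G^1_\omega-G^2_\omega\cA_\theta
-G^3_\omega\ln\sigma^2_\theta ,
\end{equation}
where $G^1_\omega=\cW_\omega\ln\mathcal{M}_\omega$,
$G^2_\omega=\cW_\omega\ln|\omega|$ and $G^3_\omega=\cW_\omega$. These three
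self--adjoint families do not depend on $\theta$, and they are bounded because
$\beta>0$.

The empirical and theoretical contrast operators are
\[
U_{T,\theta}=-\ipi p^{(T)}_\omega\cW_{\omega,\theta}\,d\omega,\qquad
U_\theta=-\ipi\cF_\omega\cW_{\omega,\theta}\,d\omega .
\]
Put $u_k(\theta)=\langle U_\theta\psi_k,\psi_k\rangle$ and
$u_{T,k}(\theta)=\operatorname{Re}\langle U_{T,\theta}\psi_k,\psi_k\rangle$.
Taking the real part changes nothing when these entries are real, as the
definition of the estimator in \cite{RM} presupposes.

\begin{lemma}\label{KL}
Under Assumptions I and II, $u_k(\theta)\ge u_k(\theta_0)$ for all $k$ and
$\theta$, with equality if and only if
$\cA_\theta\psi_k=\cA_{\theta_0}\psi_k$.
\end{lemma}

\begin{proof}
The function $q_{\lambda,\theta}(\omega)=\Upsilon(\omega,\lambda,\theta)
\widetilde{W}(\lambda)|\omega|^\beta$ is a probability density on $[-\pi,\pi]$.
The symbol of $\cW_{\omega,\theta}$ is bounded, so \eqref{L1} and Fubini's
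theorem give
\[
u_k(\theta)-u_k(\theta_0)=\int_\Lambda c(\lambda)\Sigma^2_{\theta_0}(\lambda)
\Big[\ipi q_{\lambda,\theta_0}
\ln\frac{q_{\lambda,\theta_0}}{q_{\lambda,\theta}}\,d\omega\Big]\mu_k(d\lambda).
\]
By Jensen's inequality the bracket is non--negative. It vanishes exactly when
the two densities agree almost everywhere, that is, when
$\alpha(\lambda,\theta)=\alpha(\lambda,\theta_0)$. It remains to note that
$\|(\cA_\theta-\cA_{\theta_0})\psi_k\|^2
=\int_\Lambda|\alpha(\cdot,\theta)-\alpha(\cdot,\theta_0)|^2d\mu_k$.
\end{proof}

The estimator $\widehat\theta_T$ of \cite{RM} and its recentred version
$\check\theta_T$ are any measurable choices of
\begin{align*}
\widehat\theta_T&\in\argmin_{\theta\in\Theta}J_T(\theta),
& J_T(\theta)&=\sup_ku_{T,k}(\theta),\\
\check\theta_T&\in\argmin_{\theta\in\Theta}L_T(\theta),
& L_T(\theta)&=\sup_k\Big[u_{T,k}(\theta)
-\inf_{\vartheta\in\Theta}u_{T,k}(\vartheta)\Big].
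\end{align*}
The corresponding limit contrasts are
\[
J(\theta)=\sup_ku_k(\theta),\qquad
L(\theta)=\sup_k\,[u_k(\theta)-u_k(\theta_0)] .
\]
Under Assumption III, dominated convergence shows that $\cA_\theta$ and
$\ln\sigma^2_\theta$ are strongly continuous in $\theta$. By \eqref{split},
$u_k$ and $u_{T,k}$ are then continuous. So $J_T$, $L_T$, $J$ and $L$ are lower
semicontinuous, and attain their minima on compact sets.

\begin{theorem}\label{th2}
Let Assumptions I and II hold, and let $\beta>0$.
\begin{itemize}
\item[(i)] There are random variables $\varepsilon_T$, with
$\E\varepsilon_T\to0$, such that
\[
\Big\|\ipi\big[p^{(T)}_\omega-\cF_\omega\big]\cW_{\omega,\theta}\,d\omega
\Big\|_{\cS}\le\varepsilon_T\qquad\mbox{for all }\theta\in\Theta .
\]
\end{itemize}
Let Assumption III hold as well.
\begin{itemize}
\item[(ii)] If $\theta_0$ is the only minimizer of $J$, then
$\widehat\theta_T\to_P\theta_0$. This is the case in the setting of \cite{RM}
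($c\equiv1$) under \eqref{P}.
\item[(iii)] Under \eqref{O}, $\check\theta_T\to_P\theta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{split}, the integral equals
\[
U_\theta-U_{T,\theta}
=\Delta_T(G^1)-\Delta_T(G^2)\cA_\theta-\Delta_T(G^3)\ln\sigma^2_\theta .
\]
By \eqref{bounds}, its norm is at most
\[
\varepsilon_T:=\|\Delta_T(G^1)\|_{\cS}+\|\Delta_T(G^2)\|_{\cS}
+C\|\Delta_T(G^3)\|_{\cS},
\]
and $\E\varepsilon_T\to0$ by Theorem \ref{th1}.

(ii) By (i), $|u_{T,k}-u_k|\le\varepsilon_T$ on $\Theta$ for every $k$. Hence
$|J_T-J|\le\varepsilon_T$, and
$J(\widehat\theta_T)\le J(\theta_0)+2\varepsilon_T$. Let $\eta>0$. On the
compact set $\{\theta\in\Theta:|\theta-\theta_0|\ge\eta\}$, the lower
semicontinuous function $J-J(\theta_0)$ is positive, so it is at least some
$\gamma>0$. Markov's inequality gives
\begin{equation}\label{markov}
P\big(|\widehat\theta_T-\theta_0|\ge\eta\big)
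\le2\,\E\varepsilon_T/\gamma\to0 .
\end{equation}
If $c\equiv1$, the basis is finite by Remark \ref{dim}, so
$J(\theta_0)=u_k(\theta_0)$ for some $k$. Under \eqref{P}, the operator
$\cA_\theta-\cA_{\theta_0}$ is injective for $\theta\ne\theta_0$. Lemma \ref{KL}
then gives $J(\theta)\ge u_k(\theta)>J(\theta_0)$.

(iii) By Lemma \ref{KL}, $\inf_\Theta u_k=u_k(\theta_0)$, so
$|L_T-L|\le2\varepsilon_T$. If $\theta\ne\theta_0$, then \eqref{O} provides a
$k$ with $\cA_\theta\psi_k\ne\cA_{\theta_0}\psi_k$, and the same lemma gives
$L(\theta)>0=L(\theta_0)$. The argument for \eqref{markov} now applies with $L$
and $2\varepsilon_T$ in place of $J$ and $\varepsilon_T$.
\end{proof}

\subsection{A counterexample}

Just before defining the estimator, \cite{RM} identifies $\argmin L$ with
$\argmin J$. However, the subtracted term $u_k(\theta_0)$ depends on $k$ and
cannot be taken out of the supremum. The function $J$ may see only one
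coordinate, and that coordinate need not determine $\theta$. The next result,
which is not used in the proof above, shows that no rule for breaking ties
repairs this.

\begin{proposition}\label{counter}
There is a model satisfying Assumption III and the hypotheses of
\cite[Theorem 2]{RM}, with identifiability understood as injectivity of
$\theta\mapsto\cA_\theta$, in which $P(|\widehat\theta_T-\theta_0|>1)\to1$ for
every choice of the minimizers $\widehat\theta_T$.
\end{proposition}

\begin{proof}
Take $H=\mathbb{R}^2$ with its standard basis, $\Lambda=\{1,2\}$, and the
coordinate projections as spectral projections. Let $\beta=2$,
$c\equiv\widetilde{W}\equiv1$, and $M_\omega(k)=m_k$ with $m_1=3$, $m_2=1$. Let
$\Theta=[-2,2]$, $\theta_0=0$, and
\[
\alpha(1,\theta)=\frac14+\frac{\operatorname{sgn}(\theta)(|\theta|-1)_+}{16},
\qquad\alpha(2,\theta)=\frac14+\frac\theta{16} .
\]
Thus $X$ has independent Gaussian coordinates with spectral densities
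$m_k|\omega|^{-1/4}$. The regularity conditions of \cite{RM} hold because
$\mathcal{M}_\omega$ is a constant positive definite matrix and
$1/8\le\alpha\le3/8$. The map $\theta\mapsto\cA_\theta$ is injective because
$\alpha(2,\cdot)$ is.

Here $-\ln\Upsilon(\omega,k,\theta)=\ell(\omega,\alpha(k,\theta))$, where
\[
\ell(\omega,a)=a\ln\frac{|\omega|}\pi+\ln\frac{2\pi^3}{3-a} .
\]
Under the density proportional to $|\omega|^s$ on $[-\pi,\pi]$, the mean of
$\ln(|\omega|/\pi)$ is $-1/(s+1)$. With $S=\ipi|\omega|^{7/4}d\omega$, we obtain
\[
u_k(\theta)=m_kS\,h(\alpha(k,\theta)),\qquad
h(a)=\ln\frac{2\pi^3}{3-a}-\frac{4a}{11} .
\]
Since $2<h<4$ on $[0,1]$, we have $u_1-u_2>2S$ on $\Theta$. The event
$\{\varepsilon_T<S\}$ has probability tending to one, and on it, for all
$\theta$,
\[
J_T(\theta)=u_{T,1}(\theta)=g_T(\alpha(1,\theta)),\qquad
g_T(a)=\ipi|\langle\widetilde{X}_\omega,\psi_1\rangle|^2
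\omega^2\ell(\omega,a)\,d\omega .
\]

The derivative $g_T'(1/4)$ is a quadratic form in the first coordinates of
$X_1,\dots,X_T$. It is not the zero form, since its value at $(1,0,\dots,0)$ is
\[
\frac1{2\pi T}\ipi\omega^2\Big(\ln\frac{|\omega|}\pi+\frac4{11}\Big)d\omega
=\frac{\pi^2}{99\,T} .
\]
These coordinates form a non--degenerate Gaussian vector, because their spectral
density is positive. So $g_T'(1/4)\ne0$ almost surely, and then $1/4$ does not
minimize $g_T$ on the range $[3/16,5/16]$ of $\alpha(1,\cdot)$. But
$\alpha(1,\theta)=1/4$ for all $|\theta|\le1$. Hence $|\widehat\theta_T|>1$
almost surely on $\{\varepsilon_T<S\}$.
\end{proof}

\begin{remark}
Assumption III cannot be omitted either, even under \eqref{P}. Keep the same
process, but take $\alpha(k,\theta)=1/4+\theta/16$ for both $k$. Then
$\widehat\theta_T\to_P0$ by Theorem \ref{th2}(ii), while
$P(\widehat\theta_T=0)\to0$ by the computation above. Now exchange the labels of
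the two parameter values $0$ and $1$. Condition \eqref{P} still holds and the
true value becomes $1$, but the estimator still converges to $0$.
\end{remark}

\section{Final comments}\label{final}

Theorem \ref{th2}(i) contains the first assertion of \cite[Theorem 2]{RM}, and
makes it uniform in $\theta$. Part (ii) gives the second assertion whenever the
identity $\theta_0=\argmin J$ stated in \cite{RM} is valid. Part (iii) shows
that the loss $L$ used in \cite{RM} has an observable counterpart, whose
minimizer is consistent as soon as the long--memory operators are distinct.

Several hypotheses of \cite{RM} have not been used: the restriction $\beta>1$,
the two slow variation conditions on $\mathcal{M}_\omega$, and the requirement
that $\theta_0$ be an interior point. Nor have we used the square integrability
of $\|\cF_\omega\|_{\cS}$ asserted in \cite[Lemma 1]{RM}, which fails for the
admissible densities $|\omega|^{-a}$ with $1/2\le a<1$. On the other hand, the
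variance bound $2r_0\rho_T$ ignores the vanishing of the weight at zero
frequency. Under LRD it does not give the order $1/T$, which appears inside the
proof in \cite{RM} but is not part of the theorem.

\end{document}
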